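\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Sharp rates for nested convex PCA and a counterexample\\ for sequential Wasserstein GPCA}
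\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex PCA fits convex sets of low dimension to data in a convex subset of a Hilbert space. In practice its components are built one at a time, and we determine what this costs. Consider data within unit distance of their mean that are fitted exactly by $r\geq 2$ global components. We prove that the worst-case mean squared residual of $k$ nested components, over all convex state spaces, is of order $k^{-4/(r-1)}$, with constants independent of $r$ and $k$. The lower bound uses finite data on specially constructed polytopes, where explaining a fixed proportion of the variation takes exponentially many components in $r$. We then show that the sequential search over orthogonal directions, which has served as an equivalent form of nested convex PCA, solves a different problem. For every $\epsilon>0$ there is a law on the Wasserstein space of an interval for which this search never explains more than a proportion $\epsilon$ of the variation. For finite ranked data in $\R^d$ the same failure can last until all but $O(1/\epsilon)$ of the $d$ directions have been used.
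\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the price of computing \emph{convex principal component analysis} (CPCA) one component at a time. CPCA, due to \citet{BGKL17}, looks for a convex set of low dimension that is close to the data and stays inside a convex state space $X$. It covers geodesic PCA (GPCA) on the Wasserstein space of an interval, and \citet{CW22} also apply it to ranked data.

There are three ways to obtain a component of dimension $k$. The \emph{global} problem optimizes over all such sets at once. The \emph{nested} problem enlarges the previous component by one dimension in the best possible way. The \emph{sequential} problem finds the best segment orthogonal to the earlier directions, and then intersects the span of all the directions with $X$. The three agree when there is no constraint. Figure \ref{fig:example} shows four points in $\R^3$ for which the last two already differ.

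\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.5]
\begin{scope}
\draw[dotted] (-4,-3) rectangle (4,3);
\filldraw[fill=gray!30] (4,0)--(0,3)--(-4,0)--(0,-3)--cycle;
\draw[very thick] (-4,0)--(4,0);
\foreach \x in {-4,4} \foreach \y in {-3,3} \fill (\x,\y) circle (4pt);
\end{scope}
\begin{scope}[xshift=12cm]
\draw[dotted] (-4,-3) rectangle (4,3);
\filldraw[fill=gray!30] (4,3)--(-4,0)--(4,-3)--cycle;
\draw[very thick] (-4,0)--(4,0);
\foreach \x in {-4,4} \foreach \y in {-3,3} \fill (\x,\y) circle (4pt);
\end{scope}
\end{tikzpicture}
\caption{The data are the vertices of a tetrahedron $X$, seen from above, and the thick segment is the first component. Left: the second sequential component, with mean squared residual $6.76$. Right: a tilted section through the same segment, with residual at most $5$. See Example \ref{ex:tetra}.}
\label{fig:example}
\end{figure}

\subsection{Main contributions and organization of the paper}

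\citet{CW22} work with nested CPCA because it is easier to compute and to interpret, while noting that it need not be globally optimal. Their algorithm addresses the sequential problem. We ask what can be guaranteed after each of these two reductions, assuming that every optimization step is solved exactly. Section \ref{sec:CPCA} gives the definitions.

In Section \ref{sec:nested} we compare nested and global CPCA. For bounded data and $r\ge2$, we prove that $k$ nested components match $r$ global ones up to a factor $1+\gamma$, for any fixed $\gamma>0$, and an additive error of order $k^{-4/(r-1)}$ (Theorem \ref{thm:upper}). Our main result is that this rate cannot be improved, even for a finite data-set in a polytope that is fitted exactly by $r$ global components (Theorem \ref{thm:lower}). For such data the upper and lower bounds differ by an absolute constant, uniformly in $r$ and $k$. In particular, nested CPCA may need exponentially many components in $r$ to explain one percent of the variation of data of rank $r$.

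In Section \ref{sec:sequential} we compare sequential and nested CPCA for distributional and ranked data. We construct a law on the Wasserstein space for which the sequential directions are unique and their closed span contains the centered data, yet the sequential components never explain more than an arbitrarily small proportion of the variation (Theorem \ref{thm:sequential}). A finite version of the construction gives ranked data for which this lasts through all but a bounded number of steps. Nested CPCA succeeds on both. These examples correct two statements in the literature. One is the identification of sequential with nested components in \citet[Proposition 3.4]{BGKL17}, which is used in \citet[Section 3.3]{CW22}. The other is the monotonicity of explained variation in \citet[Remark 2.4(i)]{CW22}.

Section \ref{sec:conclusion} lists some open questions. The longer proofs, and the external results that they use, are in the Appendix.

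\subsection{Related literature}

\citet{Cazelles18} compute orthogonal principal geodesics iteratively, and point out that beyond the first one this is not equivalent to the GPCA problem. \citet{PB22} give numerical schemes for global and nested GPCA, and introduce projected PCA, which intersects the Euclidean principal subspaces with $X$. \citet{OI24} cluster distributions using nested components, and choose their dimension by thresholding the explained variation. The suboptimality of greedy nested subspaces on manifolds is discussed by \citet{Pennec18}. We are not aware of earlier convergence rates for nested CPCA, or of quantitative separations between the three formulations.

Our exponent comes from the approximation of convex bodies. A body in the unit ball of $\R^r$ is within Hausdorff distance $O(k^{-2/(r-1)})$ of a polytope with $k$ facets or $k$ vertices \citep{Dudley74,BI75}. Adding vertices greedily is studied by \citet{Kamenev92} and \citet{BHR19}, and fitting a polytope by least squares is the archetypal analysis of \citet{CB94}. Lower bounds for polytopes do not transfer to CPCA, because a section of $X$ can have arbitrarily many vertices, and in our examples a section of dimension $r$ is exact. The work lies in proving that the nested procedure avoids every good section. Our upper bound uses the covering theorem of \citet{AFM24}. The lower bound uses Auerbach bases in a way that is familiar from sampling for $\ell_1$ regression \citep{DDHKM09}.

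\section{Three formulations of convex PCA}\label{sec:CPCA}

Throughout, $X$ is a closed convex subset of a separable Hilbert space $H$, and $\bx$ is a random element of $X$ whose law $\mu$ has bounded support and is not a point mass. The reference point is always the mean $\ox=\E[\bx]$. Let $CC_k$ be the family of closed convex subsets of $X$ that contain $\ox$ and have dimension at most $k$. We write $\dd(x,C)$ for the distance from $x$ to $C$ and $\Pi_C$ for the metric projection. Following \citet{CW22}, the residual, the total variation and the explained variation are
\[
J(C)=J(C;\mu)=\E[\dd^2(\bx,C)],\qquad TV=\E\|\bx-\ox\|^2,\qquad EV(C)=\frac{\E\|\Pi_C\bx-\ox\|^2}{TV}.
\]

\begin{definition}[Global, nested and sequential CPCA]\label{def:CPCA}\
\begin{itemize}
\item[(i)] The global residual in dimension $r$ is $G_r=\inf_{C\in CC_r}J(C)$.
\item[(ii)] A nested sequence starts from $C_0=\{\ox\}$, and each $C_k$ minimizes $J$ over the members of $CC_k$ that contain $C_{k-1}$.
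\item[(iii)] Let $V(\bp)=J((\ox+\spn\{\bp\})\cap X)$. The $k$-th sequential direction $\bp_k$ minimizes $V$ over the unit vectors orthogonal to $\bp_1,\dots,\bp_{k-1}$. The $k$-th sequential component is
\[
S_k=(\ox+\spn\{\bp_1,\dots,\bp_k\})\cap X.
\]
\end{itemize}
\end{definition}

Nested sequences exist when $X$ is compact \citep[Theorem 3.1]{BGKL17}, as it is in Theorems \ref{thm:lower} and \ref{thm:sequential}. The next lemma converts bounds on $J$ into bounds on $EV$.

\begin{lemma}\label{lem:EV}
Let $C\subset C'$ be closed convex sets containing $\ox$. Then
\[
\Big(1-\sqrt{J(C)/TV}\Big)^2\le EV(C)\le 1-J(C)/TV\qquad\text{and}\qquad EV(C')\ge \tfrac14 EV(C)^2 .
\]
\end{lemma}
\begin{proof}
The first inequality is Minkowski's. The second follows from $\langle x-\Pi_Cx,\Pi_Cx-\ox\rangle\ge0$. Together with $J(C')\le J(C)$ they give $\sqrt{EV(C')}\ge 1-\sqrt{1-EV(C)}\ge EV(C)/2$.
\end{proof}

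In our examples for the sequential problem, the directions can be read off from the covariance operator $\Sigma$ of $\bx$.

\begin{lemma}\label{lem:axes}
Suppose that the positive eigenvalues $\lambda_1>\lambda_2>\cdots$ of $\Sigma$ are simple, with unit eigenvectors $v_k$, and that $\ox+\langle\bx-\ox,v_k\rangle v_k\in X$ almost surely for each of them. Then $\bp_k=\pm v_k$ and $V(\bp_k)=TV-\lambda_k$ for all these $k$.
\end{lemma}
\begin{proof}
For a unit vector $\bp$ we have $V(\bp)\ge TV-\langle\bp,\Sigma\bp\rangle$, with equality at $\pm v_k$. Among the unit vectors orthogonal to $v_1,\dots,v_{k-1}$, the right side is minimized only at $\pm v_k$. Now use induction.
\end{proof}

\begin{example}\label{ex:tetra}
Let $\mu$ be uniform on $(4,3,1)$, $(4,-3,-1)$, $(-4,3,-1)$ and $(-4,-3,1)$, and let $X$ be their convex hull. Then $\Sigma=\mathrm{diag}(16,9,1)$, and the projections of the data onto the coordinate axes are midpoints of edges of $X$. By Lemma \ref{lem:axes} the sequential directions are the axes, so $S_2$ is the rhombus with vertices $(\pm4,0,0)$ and $(0,\pm3,0)$. The data project to the points $(\pm2.56,\pm1.08,0)$, and $J(S_2)=6.76$. The triangle with vertices $(4,3,1)$, $(4,-3,-1)$ and $(-4,0,0)$ contains $S_1$ and has $J\le(10+10)/4=5$. Hence $S_2$ is not a nested component. Also, $EV(S_2)=7.72/26$ is less than half of $EV(S_1)=16/26$.
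\end{example}

\section{The rate of nested CPCA}\label{sec:nested}

We first give a guarantee that holds on every convex state space, and then show that it is sharp. The proofs are in Appendix \ref{app:nested}.

\subsection{Upper bound}

\begin{theorem}[Nested versus global CPCA]\label{thm:upper}
For each $\gamma>0$ there is a constant $A_\gamma$, depending only on $\gamma$, with the following property. If $\|\bx-\ox\|\le R$ almost surely, then every nested sequence satisfies
\[
J(C_k)\le(1+\gamma)\,G_r+A_\gamma R^2\,k^{-4/(r-1)}\qquad\text{for all } r\ge2,\ k\ge1 .
\]
\end{theorem}

Taking convex hulls of $\ox$ and the first $r$ terms of a dense sequence in the support of $\mu$ shows that $G_r\to0$. Hence $J(C_k)\to0$ and $EV(C_k)\to1$ along every nested sequence. The proof of the theorem compares $C_{k+1}$ only with sets obtained by adding a single point to $C_k$. One might expect the freedom to choose a whole section of $X$ to give a much better rate. In the worst case it does not.

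\subsection{Lower bound for polyhedral domains}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $r\ge2$ and $k\ge1$. There exist a polytope $X=-X$ with nonempty interior in a Euclidean space, and an empirical measure $\mu$ on $X$ with mean $0$, such that the following hold.
\begin{itemize}
\item[(i)] The data lie on the unit sphere of an $r$-dimensional subspace. Thus $TV=1$ and $G_r=0$.
\item[(ii)] Every nested sequence satisfies
\[
J(C_k)\ge\max\left\{\frac{1}{40}\,k^{-4/(r-1)},\ \ 1-\frac{3(1+\sqrt{\log k})}{\sqrt{r-1}}\right\}.
\]
\end{itemize}
\end{theorem}

These instances satisfy Condition 3.6 of \citet{CW22} and have polyhedral domains, so they belong to the setting of their implementation. Combining the two theorems gives the exact order of the worst case.

\begin{corollary}\label{cor:rate}
Let $\mathcal R(r,k)$ be the supremum of $J(C_k)$ over all $H$, $X$, $\mu$ and nested sequences, subject to $\|\bx-\ox\|\le1$ and $G_r=0$. Then
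\[
\tfrac1{40}\,k^{-4/(r-1)}\le\mathcal R(r,k)\le A_1\,k^{-4/(r-1)}\qquad\text{for all } r\ge2,\ k\ge1 .
\]
\end{corollary}

The second term in Theorem \ref{thm:lower}(ii) is informative when $r$ is large. Let $\epsilon\in(0,1)$ and $r-1\ge36/\epsilon^2$. By Lemma \ref{lem:EV}, there are data of rank $r$ for which every nested sequence has
\[
EV(C_j)\le\epsilon\qquad\text{for all } j\le\exp\big(\epsilon^2(r-1)/36\big).
\]

We now describe the construction. Let $\Sph$ be the unit sphere of $\R^r$ and $\omega$ its uniform distribution. Take $y_1,\dots,y_m\in\Sph$ spanning $\R^r$ and positive rational weights $w_i$ with sum one, and put
\begin{equation}\label{eq:mu}
\mu=\sum_{i=1}^m \frac{w_i}{2}(\delta_{y_i}+\delta_{-y_i}),\qquad K=\conv\{\pm y_1,\dots,\pm y_m\}.
\end{equation}
Let $H=\R^r\times\R^m$, identify $\R^r$ with $\R^r\times\{0\}$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. For $0<\eta\le1/4$ define
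\begin{equation}\label{eq:X}
X=\conv\big\{\pm(y_i,0),\ \pm(1+\eta)(y_i,\eta e_i):1\le i\le m\big\},\qquad F=\spn\{(y_i,\eta e_i):1\le i\le m\}.
\end{equation}
So each data point has a companion vertex, which reaches slightly further and leaves the subspace of the data in a direction of its own. Using the companions gains a term of order $\eta$ and costs a term of order $\eta^2$, and the nested procedure accepts this trade at every step.

\begin{proposition}\label{prop:trap}
Fix $r\ge2$ and $k\ge1$. There are measures $\mu_n$ of the form \eqref{eq:mu} converging weakly to $\omega$, and numbers $\eta_n\to0$, with the following property. If $X_n$ and $F_n$ are given by \eqref{eq:X} and $n$ is large, then every nested sequence for $(X_n,\mu_n)$ satisfies $C_k\subset F_n$.
\end{proposition}

The set $X\cap F$ is a cross-polytope. We show that its $k$-dimensional sections obey the same lower bound as the convex hull of $k$ pairs of opposite vertices, and Theorem \ref{thm:lower} follows.

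\begin{remark}\label{rmk:doubling}
The loss is caused by the greedy choice and not by the inclusions $C_k\subset C_{k+1}$. This follows from the usual doubling argument for incremental problems \citep[see, e.g.,][]{LNRW10}. For compact $X$, list in turn bases of global components of dimensions $1,2,4,\dots$, and let $\tilde C_k$ be the section of $X$ through $\ox$ spanned by the first $k$ vectors. These sets increase, and $J(\tilde C_{4r})\le G_r$ for every $r$.
\end{remark}

\section{Sequential CPCA for distributional and ranked data}\label{sec:sequential}

\subsection{Failure of convergence}

We now consider two specific state spaces.
\begin{itemize}
\item[(a)] \emph{Wasserstein GPCA.} Here $H=L^2[0,1]$ and $X$ consists of the non-decreasing functions with values in $[0,1]$. Through quantile functions, $X$ is isometric to the $2$-Wasserstein space of $[0,1]$.
\item[(b)] \emph{Ranked data.} Here $H=\R^d$ and $X=\{t:0\le t_1\le\dots\le t_d\le1\}$. When $d$ is a power of two this is, up to scale, the dyadic approximation of (a) in \citet[Section 5.2]{CW22}.
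\end{itemize}

\begin{theorem}[Sequential versus nested CPCA]\label{thm:sequential}
Let $q\ge4$ be a power of two and let $\delta\in(0,1)$. In case (a) put $k_*=\infty$. In case (b) assume $d>4q$ and put $k_*=d-3q$. There is a law $\mu$ on $X$, which in case (b) is an empirical measure on the interior of $X$, such that the following hold.
\begin{itemize}
\item[(i)] For each integer $1\le k\le k_*$, the direction $\bp_k$ is unique up to sign and is the $k$-th Euclidean principal direction. The sum of $TV-V(\bp_k)$ over these $k$ equals $TV$.
\item[(ii)] For all $k<k_*$ we have $J(S_k)\ge(1-4/q)\,TV$ and $EV(S_k)\le4/q$.
\item[(iii)] We have $EV(S_1)\ge(1-\delta)/q$, whereas $EV(S_k)\le(4+\delta)/q^2$ for $q\le k<k_*$.
\item[(iv)] We have $G_{q+1}\le\delta\, TV$, and every nested sequence satisfies $J(C_k)\le(\delta+e^{-k/(2q)})\,TV$ for all $k$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:sequential}. By (i), the segments taken separately account for all of the variation. By (ii), the components that they span account for almost none of it when $q$ is large. Thus the sequential problem admits no analogue of Theorem \ref{thm:upper}. Better optimization cannot help, since the Euclidean initialization of \citet[Appendix B.2]{CW22} is already the exact minimizer at each step. Their Proposition 2.5 gives $EV\to1$ for increasing sets whose union is dense in $X$, and we see that its conclusion can fail for the sequential components. Finally, (iii) shows that the inequality $EV(C')\ge EV(C)^2/4$ of Lemma \ref{lem:EV} is sharp up to a constant factor.

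\subsection{Construction of the data}\label{sec:construction}

Almost all of the variation will be carried by a vector $u\in\R^q$. Small copies of linear functions of $u$ are placed between pairs of neighboring quantiles, whose spacings are governed by variables $s_\ell$. The ordering then allows $u$ to be large only if all of these spacings widen together. The $s_\ell$ are uncorrelated, so the sequential procedure releases them one at a time.

In case (a) let $I=I_0=\{1,2,\dots\}$. In case (b) let $I=\{1,\dots,n\}$ and $I_0=\{n\}$, where $n=d-4q$. Let $\bh_1,\dots,\bh_q\in\{-1,1\}^q$ be the rows of a Hadamard matrix, so that $\langle\bh_i,\bh_j\rangle=q\delta_{ij}$. Choose positive rationals $\pi_\ell$, $\ell\in I$, with sum $1-q^{-2}$. Define a random pair $(u,s)\in\R^q\times\R^I$ as follows.
\begin{itemize}
\item On an event $\mathcal E$ of probability $q^{-2}$, the vector $u$ is uniform on $\{\pm\bh_1,\dots,\pm\bh_q\}$, and $s_\ell=q$ for all $\ell$.
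\item For each $\ell\in I$, with probability $\pi_\ell$ we have $u=0$, $s_\ell=(1-1/q)/\pi_\ell$, and $s_{\ell'}=0$ for $\ell'\ne\ell$.
\end{itemize}
Direct computation gives $\E[u]=0$, $\E[s_\ell]=1$ and
\begin{equation}\label{eq:cov}
\E[u_ju_{j'}]=\frac{\delta_{jj'}}{q^2},\qquad \E[u_js_\ell]=0,\qquad \mathrm{Cov}(s_\ell,s_{\ell'})=\delta_{\ell\ell'}\frac{(1-1/q)^2}{\pi_\ell}.
\end{equation}

Given positive amplitudes $\alpha_j$ and $\beta_\ell$, form the following list of blocks. Begin with the singletons $\alpha_1u_1,\dots,\alpha_qu_q$. Then, for each $\ell\in I$ in order, append the singleton $\beta_\ell s_\ell$ and, if $\ell\in I_0$, the $q$ triples
\[
\beta_\ell\,\big(-1-s_\ell,\ \langle\bh_i,u\rangle,\ 1+s_\ell\big),\qquad i=1,\dots,q .
\]
Add a constant to each block, so that the blocks occupy consecutive disjoint windows, and call the resulting list $\Phi(u,s)$. In case (b) it has $q+n+3q=d$ entries. In case (a) its entries are the successive values of a step function on $[0,1)$. Up to scale, the data are $\bx=\Phi(u,s)$. The amplitudes, constants and step lengths are specified in the proof.

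\begin{remark}\label{rmk:aitchison}
By (i), the sets $S_k$ are also the sections of $X$ used in the projected PCA of \citet{PB22}, so (ii) and (iii) apply to that method. The example also carries over to the ordered Aitchison simplex with $2d$ parts. The centered log-ratio transform identifies that simplex with the non-increasing vectors of sum zero, and the proof of case (b) is unchanged if we compose $\Phi$ with $t\mapsto(t_d,\dots,t_1,-t_1,\dots,-t_d)$.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

The three formulations of CPCA have very different guarantees. On bounded data nested CPCA converges, but its worst-case rate is that of polytope approximation. Sequential CPCA need not converge, even in the Wasserstein space of an interval. These are worst-case statements. If the projections of the data onto the Euclidean principal subspaces stay in $X$, those subspaces give globally optimal components \citep[Proposition 3.5]{BGKL17} and no loss occurs. Otherwise it is advisable to evaluate $J(S_k)$ itself, since the values $V(\bp_k)$ can be misleading.

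We leave three questions open.
\begin{itemize}
\item[(i)] The polytope in Theorem \ref{thm:lower} depends on $r$ and $k$ and is built for the purpose. We do not know whether the rate of Theorem \ref{thm:upper} is sharp for the Wasserstein space or for ranked data.
\item[(ii)] Between the nested and global problems lie procedures that add a fixed number of dimensions in each step. What are their worst-case rates?
\item[(iii)] The proof of Theorem \ref{thm:upper} only requires adding one well chosen point of $X$ in each step. It would be useful to turn this into an algorithm that is competitive in speed with the sequential one.
\end{itemize}

\appendix
\section*{Appendix}

Section \ref{app:proofs} proves the results of Sections \ref{sec:nested} and \ref{sec:sequential}. Section \ref{app:misc} states the facts from convex geometry that we use.

\section{Proofs}\label{app:proofs}

\subsection{Proofs from Section \ref{sec:nested}}\label{app:nested}

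\subsubsection{Proof of Theorem \ref{thm:upper}}

We write $\Ball$ for the closed unit ball.

\begin{lemma}\label{lem:cover}
There is an absolute constant $B\ge1$ with the following property. Let $r\ge2$, let $D\subset\Ball\subset\R^r$ be nonempty, compact and convex, and let $\delta,\tau\in(0,1]$. Then $D$ is a union of at most $(B/\tau)^r\delta^{-(r-1)/2}$ nonempty closed sets $P$ such that
\[
\dd\big(z+(y-z)/\tau,\,D\big)\le\delta\qquad\text{for all } y,z\in P .
\]
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:AFM} with $\varepsilon=\delta/6$ to the body $D+(\delta/2)\Ball$, whose diameter is at most $3$. This covers $D$ by at most $B_0^r(6/\delta)^{(r-1)/2}$ convex bodies $c+Q$, with $Q=-Q$ and $c+2Q\subset D+\delta\Ball$. By the standard volume argument, each $c+Q$ is covered by at most $(1+4/\tau)^r$ translates of $(\tau/2)Q$. Let $P$ range over the nonempty intersections of $D\cap(c+Q)$ with these translates. For $y,z\in P$ we have $z\in c+Q$ and $(y-z)/\tau\in Q$, so $z+(y-z)/\tau\in c+2Q$. We may take $B=15B_0$.
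\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume $\ox=0$ and $R=1$. Define $\theta\in(0,1)$ by $(1-\theta)^{-2}=1+\gamma$, and put $\tau=\theta/12$ and $\beta=(r-1)/4$. Fix $C^*\in CC_r$. Since $\|\Pi_{C^*}x\|\le\|x\|$, intersecting $C^*$ with $\Ball$ does not change $J(C^*)$, so we assume $C^*\subset\Ball$. The sequence
\[
\Delta_k=J(C_k)-(1+\gamma)J(C^*)
\]
is non-increasing and at most $1$. It suffices to prove $\Delta_k\le A_\gamma k^{-1/\beta}$.

Suppose $\Delta_k>0$, and write $f=\dd(\cdot,C_k)$ and $\delta_*=\sqrt{\Delta_k/2}$. For $\delta\in\{1,\frac12,\frac14,\dots\}$ let
\[
E_\delta=\{x\in X\cap\Ball:\ \delta/2<f(x)\le\delta,\ \ \dd(x,C^*)\le(1-\theta)f(x)\}.
\]
A point of $X\cap\Ball$ that lies in no $E_\delta$ with $\delta\ge\delta_*$ satisfies $f(x)<\delta_*$ or $f(x)^2\le(1+\gamma)\dd^2(x,C^*)$. Hence
\begin{equation}\label{eq:levels}
\sum_{\delta\ge\delta_*}\int_{E_\delta}f^2\,d\mu\ge\frac{\Delta_k}{2}.
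\end{equation}

Fix $\delta$. The set $D=\{y\in C^*:f(y)\le2\delta\}$ is compact and convex, lies in a subspace of dimension at most $r$, and contains $0$ and $\Pi_{C^*}(E_\delta)$. Cover it as in Lemma \ref{lem:cover}. For one of the pieces $P$, the set $E'=\{x\in E_\delta:\Pi_{C^*}x\in P\}$ satisfies
\[
\int_{E'}f^2\,d\mu\ge(\tau/B)^r\delta^{2\beta}\int_{E_\delta}f^2\,d\mu .
\]
Choose $z\in P$ and let $C'$ be the closed convex hull of $C_k\cup\{z\}$, which is admissible at step $k+1$. Let $x\in E'$, $y=\Pi_{C^*}x$ and $v=z+(y-z)/\tau$. Then $f(v)\le3\delta$ and $y=(1-\tau)z+\tau v$. Therefore
\[
\dd(y,C')\le3\tau\delta\le\tfrac\theta2f(x)\qquad\text{and}\qquad \dd(x,C')\le\|x-y\|+\dd(y,C')\le\big(1-\tfrac\theta2\big)f(x).
\]
Since $\dd(\cdot,C')\le f$ everywhere and $J(C_{k+1})\le J(C')$, we obtain
\[
\Delta_k-\Delta_{k+1}\ge\frac\theta2\Big(\frac\tau B\Big)^r\delta^{2\beta}\int_{E_\delta}f^2\,d\mu .
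\]
Divide by $\delta^{2\beta}$ and sum over the dyadic $\delta\ge\delta_*$. As $2\beta\ge1/2$, we have $\sum_{\delta\ge\delta_*}\delta^{-2\beta}\le4\delta_*^{-2\beta}$. With \eqref{eq:levels} this gives
\[
\Delta_k-\Delta_{k+1}\ge\frac\theta8\Big(\frac\tau B\Big)^r\Big(\frac{\Delta_k}2\Big)^{1+\beta}\ge b^{-r}\Delta_k^{1+\beta},\qquad b=\frac{16B}{\theta\tau}.
\]
As long as $\Delta_{k+1}>0$, the convexity of $t\mapsto t^{-\beta}$ yields $\Delta_{k+1}^{-\beta}-\Delta_k^{-\beta}\ge\beta b^{-r}$. Hence, for every $k\ge1$,
\[
\Delta_k\le\beta^{-1/\beta}b^{r/\beta}k^{-1/\beta}\le256\,b^8\,k^{-1/\beta},
\]
because $\beta\ge1/4$ and $r/\beta\le8$. The number $b$ depends only on $\gamma$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:trap}}

We use the notation \eqref{eq:mu}--\eqref{eq:X}. Let $Ya=\sum_ia_iy_i$ for $a\in\R^m$, and let $\|\cdot\|_K$ be the norm on $\R^r$ with unit ball $K$. Every $c\in H$ can be written uniquely as $c=(Ya+u,\eta a)$ with $a\in\R^m$ and $u\in\R^r$. In these coordinates $F=\{u=0\}$, and $X$ is the unit ball of the norm
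\begin{equation}\label{eq:gauge}
\|c\|_X=\frac{\|a\|_1}{1+\eta}+\|u\|_K .
\end{equation}
For $c\in X$ we have $\|c\|\le3/2$, and the component of $c$ in $\R^m$ has norm at most $5\eta/4$.

Given a nested sequence, put $W_j=\spn C_j$. Replacing every $C_j$ by $W_j\cap X$ gives a nested sequence with the same spans and the same residuals. So we assume from now on that $C_j=W_j\cap X$. In particular $C_j=-C_j$.

The first lemma limits what a section of $X\cap F$ can do. Let $h_C(x)=\max_{c\in C}\langle x,c\rangle$. For a probability measure $\nu$ on $\Sph$ and $s\ge0$, let
\[
\psi_\nu(s)=\sup_{y\in\Sph}\int(|\langle x,y\rangle|-s)_+\,d\nu(x).
\]

\begin{lemma}\label{lem:thin}
Let $W\subset F$ be a subspace of dimension at most $k$, and let $C=W\cap X$. Then for all such $\nu$ and $s$,
\[
\int h_C\,d\nu\le(1+\eta)\big(s+k\,\psi_\nu(s)\big).
\]
\end{lemma}
\begin{proof}
Write $W=\{(Ya,\eta a):a\in U\}$, where $U\subset\R^m$ has dimension at most $k$. Let $(a^j)$ be an Auerbach basis of $(U,\|\cdot\|_1)$ (Lemma \ref{lem:auerbach}) and put $\sigma_i=\sum_j|a^j_i|$. Then $\sum_i\sigma_i\le k$, and $|a_i|\le\sigma_i\|a\|_1$ for $a\in U$. If $c=(Ya,\eta a)\in C$, then $\|a\|_1\le1+\eta$. Hence, for $x\in\Sph$,
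\[
\langle x,c\rangle\le\sum_i|a_i|\,|\langle x,y_i\rangle|\le(1+\eta)\Big(s+\sum_i\sigma_i(|\langle x,y_i\rangle|-s)_+\Big).
\]
Maximize over $c$ and integrate.
\end{proof}

For compact convex sets $0\in C'\subset C$ define
\[
\lambda_C(x)=\langle x-\Pi_Cx,\Pi_Cx\rangle=h_C(x-\Pi_Cx)\ge0,\qquad
\Lambda(C',C;\nu)=\int\big(\dd(x,C')-\dd(x,C)\big)\lambda_C(x)\,d\nu(x).
\]
The integrand is non-negative. It is positive at points that benefit from passing from $C'$ to $C$ and would benefit further, to first order, from a dilation of $C$. The next lemma is the key step: the nested procedure can leave $F$ only if $\Lambda$ is small.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Suppose that a nested sequence has $C_{j-1}\subset F$ and $C_j\not\subset F$. Then
\[
\Lambda(C_{j-1},C_j;\mu)\le21\eta .
\]
Moreover, there is a subspace $W'\subset F$ of dimension at most $j$ such that $h_{C_j}\le h_{W'\cap X}$ on $\R^r$.
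\end{lemma}
\begin{proof}
Since $F\cap\R^r=\{0\}$, the set $C_{j-1}$ contains no data point. It follows that $\dim W_{j-1}=j-1$, for otherwise we could improve $C_{j-1}$ by adding one. Thus $W_j$ is spanned by $W_{j-1}$ and one vector outside $F$. So there are $u_0\in\R^r$ with $\|u_0\|_K=1$ and a linear functional $t$ on $W_j$, with kernel $W_{j-1}$, such that each $c\in W_j$ has the form $(Ya+t(c)u_0,\eta a)$. By \eqref{eq:gauge}, the number $T=\max_{C_j}|t|$ lies in $(0,1]$.

Choose $b\in\R^m$ with $Yb=u_0$ and $\|b\|_1=1$, and define a linear map $\Theta:W_j\to F$ by
\[
\Theta c=c+t(c)(0,\eta b)=\big(Y(a+t(c)b),\ \eta(a+t(c)b)\big).
\]
It fixes $W_{j-1}$ and preserves the component in $\R^r$. For $c\in C_j$, \eqref{eq:gauge} gives
\begin{equation}\label{eq:slack}
\|\Theta c\|_X\le\frac{\|a\|_1+|t(c)|}{1+\eta}=\|c\|_X-\frac{\eta|t(c)|}{1+\eta}\le1-\frac{\eta|t(c)|}2 .
\end{equation}
Put $W'=\Theta W_j$. Then $\Theta C_j\subset W'\cap X$, which proves the second assertion. Also $W'\cap X$ contains $C_{j-1}$, so it is admissible at step $j$.

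Let $x$ be a data point, $c=\Pi_{C_j}x$ and $t=t(c)$. By \eqref{eq:slack}, the point $c'=(1+\eta|t|/2)\Theta c$ belongs to $W'\cap X$. We have
\[
c'-c=\frac{\eta|t|}2\,c+\Big(1+\frac{\eta|t|}2\Big)\eta t\,(0,b),\qquad\|c'-c\|\le\Big(\frac34+\frac98\Big)\eta|t|\le2\eta|t| .
\]
The component of $x$ in $\R^m$ is zero, so $|\langle x-c,(0,b)\rangle|\le5\eta/4$. Therefore
\[
\|x-c'\|^2-\|x-c\|^2=-2\langle x-c,c'-c\rangle+\|c'-c\|^2\le-\eta|t|\lambda_{C_j}(x)+3\eta^2|t|+4\eta^2|t| .
\]
By the optimality of $C_j$, the left side has non-negative mean. Hence
\begin{equation}\label{eq:firstorder}
\E\big[\,|t(\Pi_{C_j}\bx)|\,\lambda_{C_j}(\bx)\big]\le7\eta T .
\end{equation}
Finally, by symmetry there is $c_0\in C_j$ with $|t(c_0)|=T$ and $t\cdot t(c_0)\le0$. The point $(Tc+|t|c_0)/(T+|t|)$ lies in $W_{j-1}\cap X=C_{j-1}$ and is within $3|t|/T$ of $c$. So $\dd(x,C_{j-1})-\dd(x,C_j)\le3|t|/T$. Combining this with \eqref{eq:firstorder} gives $\Lambda\le21\eta$.
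\end{proof}

The first step needs a separate argument, because on the round ball a single segment never feels the constraint. Let $\mathcal P$ be the set of $p\in\Sph$ with $h_K(p)p\in K$. For such $p$, the point $h_K(p)p$ is the point of least norm in the face of $K$ exposed by $p$. Hence $\mathcal P$ is finite. We call $\mu$ \emph{generic} if no element of $\mathcal P$ is an eigenvector of $\Sigma=\sum_iw_iy_iy_i^\top$.

\begin{lemma}\label{lem:generic}
There are generic measures $\mu_n$ of the form \eqref{eq:mu} that converge weakly to $\omega$.
\end{lemma}
\begin{proof}
Take a fine net $\{\pm y_i\}$ of $\Sph$, and let $w_i$ be the $\omega$-measure of the two Voronoi cells of $\pm y_i$. If the net is fine enough, then for each $p\in\Sph$ some $y_i$ is neither parallel nor orthogonal to $p$. The condition that $p$ is an eigenvector reads $\sum_iw_i\langle y_i,p\rangle(y_i-\langle y_i,p\rangle p)=0$, so it confines $w$ to a proper linear subspace of $\R^m$. As $\mathcal P$ is finite and does not depend on $w$, an arbitrarily small change makes $w$ a rational probability vector for which $\mu$ is generic. Now refine the net.
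\end{proof}

\begin{lemma}\label{lem:first}
If $\mu$ is generic, then for all sufficiently small $\eta$ every nested sequence has $C_1\subset F$.
\end{lemma}
\begin{proof}
Otherwise there are values $\eta\to0$ with first components not contained in $F$. Along a subsequence these converge to a segment $D=[-\ell p,\ell p]\subset K$, with $p\in\Sph$ and $\ell\ge0$. Since $K\subset X$ for every $\eta$,
\begin{equation}\label{eq:bestline}
J(D)\le J(K\cap\spn\{p'\})\qquad\text{for all } p'\in\Sph .
\end{equation}
In particular $\ell>0$. By Lemmas \ref{lem:exchange} and \ref{lem:proj}, $\Lambda(\{0\},D;\mu)=0$. A data point with $|\langle x,p\rangle|>\ell$ would have $\dd(x,D)<\|x\|$ and $\lambda_D(x)=\ell(|\langle x,p\rangle|-\ell)>0$, so there is none. As $\ell p\in K$, it follows that $\ell=h_K(p)=1/\|p\|_K$. Thus $p\in\mathcal P$ and $J(D)=1-\langle p,\Sigma p\rangle$.

For $p'\in\Sph$ we have
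\[
J(K\cap\spn\{p'\})=1-\langle p',\Sigma p'\rangle+\E\Big[\big(|\langle\bx,p'\rangle|-1/\|p'\|_K\big)_+^2\Big].
\]
The positive part is Lipschitz in $p'$ and vanishes at $p$. So \eqref{eq:bestline} gives $\langle p',\Sigma p'\rangle\le\langle p,\Sigma p\rangle+O(\|p'-p\|^2)$. Then $p$ is a critical point of this quadratic form on $\Sph$, that is, an eigenvector of $\Sigma$. This contradicts genericity.
\end{proof}

For the later steps we use the following geometric fact.

\begin{lemma}\label{lem:positive}
Let $D'\subsetneq D$ be nonempty, compact, convex and origin-symmetric subsets of the unit ball of $\R^r$. If $\dim D\ge2$ and $D\cap\Sph$ is finite, then $\Lambda(D',D;\omega)>0$.
\end{lemma}
\begin{proof}
On $W=\spn D$ consider $g=\dd^2(\cdot,D')-\dd^2(\cdot,D)$, which is positive on $D\setminus D'$. By Lemma \ref{lem:proj} its gradient is $2(\Pi_D-\Pi_{D'})$, which does not vanish where $g>0$. Therefore the maximum of $g$ over the unit ball of $W$ is positive and is attained on $W\cap\Sph$. Since $\dim W\ge2$, the set $\{g>0\}\cap W\cap\Sph$ is infinite, so it contains a point $x\notin D$. The origin is interior to $D$ relative to $W$, and $x-\Pi_Dx$ is a nonzero vector of $W$. Hence $\lambda_D(x)=h_D(x-\Pi_Dx)>0$. The integrand of $\Lambda$ is thus continuous, non-negative, and positive at a point of $\Sph$.
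\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
Take $\mu_n$ from Lemma \ref{lem:generic}, and take $\eta_n\to0$ so small that Lemma \ref{lem:first} applies to each $\mu_n$. Suppose that the conclusion fails for infinitely many $n$. Along a subsequence there are then a fixed $j\in\{2,\dots,k\}$ and nested sequences with $C^n_{j-1}\subset F_n$ and $C^n_j\not\subset F_n$.

Regard all these sets as subsets of $\R^r\times\ell^2$. Their components in $\ell^2$ tend to zero uniformly. By Blaschke's selection theorem we may assume that $C^n_{j-1}\to D'$ and $C^n_j\to D$ in Hausdorff distance, where $D'\subset D$ are origin-symmetric compact convex subsets of the unit ball of $\R^r$. By Lemma \ref{lem:proj}, the integrands defining $J$ and $\Lambda$ converge uniformly on $\Sph$ to continuous functions, so the integrals converge too. Lemma \ref{lem:exchange} gives $\Lambda(D',D;\omega)=0$. We reach a contradiction by checking the hypotheses of Lemma \ref{lem:positive}.

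(i) \emph{The set $D\cap\Sph$ is finite.} By Lemma \ref{lem:thin} and the second part of Lemma \ref{lem:exchange}, we have $\int h_D\,d\nu\le s+k\psi_\nu(s)$ for all $\nu$ and $s$. Suppose that $D\cap\Sph$ contains $k+1$ pairwise non-parallel vectors $x_i$, and let $\nu$ be uniform on them. For $s<1$ close to $1$, the sets $\{y\in\Sph:|\langle x_i,y\rangle|>s\}$ are disjoint, so $\psi_\nu(s)\le(1-s)/(k+1)$. This gives $1=\int h_D\,d\nu\le s+\frac{k}{k+1}(1-s)<1$, which is impossible.

(ii) \emph{We have $D'\ne D$.} By (i) there is $z\in\Sph\setminus D'$. Choose $z_n\to z$ with $z_n$ in the support of $\mu_n$. The set $\conv(C^n_{j-1}\cup\{z_n\})$ is admissible at step $j$. Passing to the limit,
\[
J(D;\omega)\le J(\conv(D'\cup\{z\});\omega)<J(D';\omega).
\]

(iii) \emph{We have $\dim D\ge2$.} Since $j\ge2$, we have $J(C^n_{j-1};\mu_n)\le J([-z_n,z_n];\mu_n)\to1-1/r$. With (ii) this gives $J(D;\omega)<1-1/r$. But every line through the origin in $\R^r$ has residual $1-1/r$ under $\omega$, so $D$ is not contained in such a line.
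\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We take $(X_n,\mu_n)$ from Proposition \ref{prop:trap} with $n$ large. The polytope has nonempty interior by \eqref{eq:gauge}, and $\mu_n$ is an empirical measure because its weights are rational. Part (i) is clear.

For $x\in\Sph$ we have $\dd(x,C_k)\ge1-h_{C_k}(x)$. By Proposition \ref{prop:trap} and Lemma \ref{lem:thin}, every nested sequence satisfies
\begin{equation}\label{eq:final}
\sqrt{J(C_k)}\ge1-(1+\eta_n)\big(s+k\psi_{\mu_n}(s)\big),\qquad s\ge0 .
\end{equation}
The functions in the definition of $\psi$ are $1$-Lipschitz, so the right side tends to $\varphi(s)=1-s-k\psi_\omega(s)$.

Let $\xi\sim\omega$. Then $\xi_1^2$ has the $\mathrm{Beta}(\frac12,\frac{r-1}2)$ distribution, which is stochastically smaller than $\mathrm{Beta}(1,\frac{r-1}2)$. Hence
\[
\psi_\omega(s)=\int_s^\infty\mathbb P(|\xi_1|>v)\,dv\le\int_s^\infty(1-v^2)_+^{(r-1)/2}\,dv .
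\]
First take $s=1-t$ with $t=\frac12k^{-2/(r-1)}$. From $1-v^2\le2(1-v)$ we get $k\psi_\omega(s)\le2t/(r+1)\le2t/3$. Thus $\varphi(s)\ge\frac16k^{-2/(r-1)}$, and \eqref{eq:final} gives $J(C_k)\ge\frac1{40}k^{-4/(r-1)}$ for large $n$.

Next take $s=\sqrt{2\log k/(r-1)}$. From $1-v^2\le e^{-v^2}$ we get $k\psi_\omega(s)\le\sqrt{\pi/(2(r-1))}$, so
\[
2(1-\varphi(s))\le\frac{\sqrt{8\log k}+\sqrt{2\pi}}{\sqrt{r-1}}<\frac{3(1+\sqrt{\log k})}{\sqrt{r-1}} .
\]
Since $J\ge1-2(1-\sqrt J)$, the second bound also follows from \eqref{eq:final} for large $n$.
\end{proof}

\subsection{Proofs from Section \ref{sec:sequential}}\label{app:sequential}

\begin{proof}[Proof of Theorem \ref{thm:sequential}]
All assertions are invariant under scaling, so we may replace the range $[0,1]$ in the definition of $X$ by $[0,b]$ for any $b>0$. We begin by fixing the parameters of Section \ref{sec:construction}.

Give weight $m_0$ to each of the first $q$ entries of the list, and weight $m_\ell$ to each entry associated with $\ell\in I$. In case (b) all weights are $1$. In case (a) they are any positive numbers whose total over all entries is $1$, and they are the lengths of the steps. Since $\sum_i\langle\bh_i,u\rangle^2=q\|u\|^2$, the affine map $\Phi$ satisfies
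\begin{equation}\label{eq:diag}
\|\Phi(u,s)-\Phi(u',s')\|^2=\sum_{j=1}^q\rho_j(u_j-u_j')^2+\sum_{\ell\in I}\kappa_\ell(s_\ell-s_\ell')^2,
\end{equation}
where
\[
\rho_j=m_0\alpha_j^2+q\sum_{\ell\in I_0}m_\ell\beta_\ell^2,\qquad\kappa_\ell=m_\ell\beta_\ell^2\big(1+2q\,\mathbf 1_{\{\ell\in I_0\}}\big).
\]
Let $M_\ell=q+1/\pi_\ell$, and let $\tau>0$ be small in terms of $q$ and $\delta$. Choose the $\alpha_j$ so that the numbers $m_0\alpha_j^2$ lie in $[1,1+\tau/2]$ and decrease strictly. Then choose the $\beta_\ell$ successively so small that $\sum_\ell\beta_\ell M_\ell<\infty$ and
\begin{equation}\label{eq:params}
1\le\rho_j\le1+\tau,\qquad\sum_\ell\kappa_\ell M_\ell^2\le\tau,\qquad\frac{\rho_1}{q^2}>\dots>\frac{\rho_q}{q^2}>\kappa_1\mathrm{Var}(s_1)>\kappa_2\mathrm{Var}(s_2)>\cdots .
\end{equation}
We use $\Phi$ on the pairs with $\sup_\ell|s_\ell|/M_\ell<\infty$.

Let $\mathcal B$ be the box where $|u_j|\le1$ for all $j$ and $0\le s_\ell\le M_\ell$ for all $\ell$. On $\mathcal B$, the entries associated with $\ell$ are bounded in absolute value by $\beta_\ell(1+M_\ell)$ before the constants are added, and these bounds are summable. We can therefore choose $b$ and the constants so that, on $\mathcal B$, the blocks stay in consecutive disjoint closed subintervals of $(0,b)$. The triples are in non-decreasing order exactly when
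\begin{equation}\label{eq:fence}
|\langle\bh_i,u\rangle|\le1+s_\ell\qquad\text{for all } i\le q,\ \ell\in I_0 .
\end{equation}
Thus $\Phi(u,s)\in X$ always implies \eqref{eq:fence}, and the converse holds on $\mathcal B$.

The random pair $(u,s)$ lies in $\mathcal B$ and satisfies \eqref{eq:fence} strictly. So $\bx=\Phi(u,s)$ takes values in $X$. In case (b) it takes finitely many values in the interior, with rational probabilities. Its mean is $\ox=\Phi(0,\mathbf 1)$, where $\mathbf 1=(1,1,\dots)$. By \eqref{eq:cov}, \eqref{eq:diag} and \eqref{eq:params},
\begin{equation}\label{eq:TV}
\frac1q\le TV\le\frac{1+\tau}q+\tau,\qquad\text{and}\qquad\|\bx-\ox\|^2\le\tau\ \text{ outside }\mathcal E .
\end{equation}

(i) By \eqref{eq:diag} the coordinate directions of $(u,s)$ have orthogonal images, and by \eqref{eq:cov} the coordinates are uncorrelated. Hence these images are eigenvectors of $\Sigma$, and the positive eigenvalues are the strictly decreasing numbers in \eqref{eq:params}. Projecting $\bx$ onto one of these axes replaces all other coordinates by their means. The resulting pair is in $\mathcal B$ and satisfies \eqref{eq:fence}, since $|\langle\bh_i,u\rangle|\le1$ when $u$ has at most one nonzero entry. So Lemma \ref{lem:axes} applies. The sequential directions are those of $u_1,\dots,u_q,s_1,s_2,\dots$ in this order, and the numbers $TV-V(\bp_k)$ sum to the trace of $\Sigma$, which is $TV$.

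(ii) Let $k<k_*$. There is $\ell\in I_0$ with $\ell>k-q$. Every point of $S_k$ has the form $\Phi(u',s')$ with $s'_\ell=1$, and so $|\langle\bh_i,u'\rangle|\le2$ for all $i$ by \eqref{eq:fence}. If $u=\pm\bh_i$, this forces $\|u-u'\|\ge(q-2)/\sqrt q$. Consequently
\begin{equation}\label{eq:far}
\dd^2(\bx,S_k)\ge q(1-2/q)^2\quad\text{on }\mathcal E .
\end{equation}
Hence $J(S_k)\ge(1-2/q)^2/q$. As $(1-2/q)^2>1-4/q$, the bound on $J$ follows from \eqref{eq:TV} for small $\tau$. The bound on $EV$ follows from Lemma \ref{lem:EV}.

(iii) We have $EV(S_1)=\rho_1q^{-2}/TV$, which is at least $(1-\delta)/q$ for small $\tau$. Let $q\le k<k_*$. On $\mathcal E$, the point $c=\Phi(2u/q,\mathbf 1)$ belongs to $S_k$, and
\[
\|\bx-c\|^2\le(1+\tau)q(1-2/q)^2+\tau,\qquad\|c-\ox\|^2\le4(1+\tau)/q .
\]
By the projection inequality and \eqref{eq:far}, $\|\Pi_{S_k}\bx-c\|^2\le\|\bx-c\|^2-\dd^2(\bx,S_k)\le\tau(q+1)$. Outside $\mathcal E$ we have $\|\Pi_{S_k}\bx-\ox\|^2\le\tau$. Therefore
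\[
EV(S_k)\le\frac1q\Big(\sqrt{4(1+\tau)/q}+\sqrt{\tau(q+1)}\Big)^2+q\tau .
\]
The right side does not depend on $k$ and tends to $4/q^2$ as $\tau\to0$.

(iv) The set $X\cap\{\Phi(u',t\mathbf 1):u'\in\R^q,\ t\in\R\}$ belongs to $CC_{q+1}$ and contains the $2q$ values taken by $\bx$ on $\mathcal E$. By \eqref{eq:TV}, $G_{q+1}\le\tau$. For a nested sequence, the complement of $\mathcal E$ contributes at most $\tau$ to $J(C_k)$. So one of those $2q$ values contributes at least $(J(C_k)-\tau)/(2q)$. Adding it to $C_k$ shows that
\[
J(C_{k+1})-\tau\le\Big(1-\frac1{2q}\Big)\big(J(C_k)-\tau\big).
\]
Thus $J(C_k)\le\tau+e^{-k/(2q)}TV$. Both claims follow once $\tau\le\delta/q$.
\end{proof}

\section{Miscellaneous results}\label{app:misc}

The following is the covering theorem of \citet{AFM24}, with expansion factor $2$ and with the body centered at its centroid. It is used only for Theorem \ref{thm:upper}.

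\begin{theorem}[Economical coverings]\label{thm:AFM}
There is an absolute constant $B_0\ge1$ with the following property. Let $r\ge2$ and $\varepsilon\in(0,1]$, and let $D\subset\R^r$ be a convex body with centroid $g$. Then $D$ can be covered by at most $B_0^r\varepsilon^{-(r-1)/2}$ convex bodies of the form $c+Q$, each satisfying $Q=-Q$ and $c+2Q\subset g+(1+\varepsilon)(D-g)$.
\end{theorem}

The remaining facts are classical.

\begin{lemma}[Auerbach]\label{lem:auerbach}
Every finite dimensional normed space has a basis of unit vectors $a^j$ such that $\max_j|t_j|\le\|\sum_jt_ja^j\|$ for all real coefficients $t_j$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $C$ and $D$ be nonempty compact convex subsets of a Hilbert space, at Hausdorff distance $\mathsf h$. The function $\dd^2(\cdot,C)$ is continuously differentiable, with gradient $2(x-\Pi_Cx)$. Moreover,
\[
|\dd(x,C)-\dd(x,D)|\le\mathsf h,\qquad\|\Pi_Cx-\Pi_Dx\|^2\le\big(\dd(x,C)+\dd(x,D)\big)\mathsf h .
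\]
\end{lemma}

The last inequality is the sum of $\langle x-\Pi_Cx,\Pi_Dx-\Pi_Cx\rangle\le\dd(x,C)\,\mathsf h$ and its counterpart with $C$ and $D$ exchanged.

\end{document}
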